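\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\into}{\int_{\Omega}}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\vfi}{\varphi}
\newcommand{\mb}{\overline m}
\newcommand{\wsto}{\overset{\ast}{\rightharpoonup}}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Minimization of the total population under logistic growth:\\ hostile regions and sets of least capacity for small diffusion}
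\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the total population in the stationary logistic model, with respect to a control subject to $L^1$--$L^\infty$ constraints. In a homogeneous habitat the constant control is known to be the only minimizer. We show that this changes completely if the habitat contains a hostile region, where the control must vanish or the competition rate is lower. We assume that this region is mildly regular, and that the rest of the habitat has constant competition rate and room for the whole budget. Then, as the diffusion rate $d$ tends to zero, minimizers converge along subsequences to bang-bang controls, supported on sets of least capacity relative to the hostile region. These sets solve a free boundary problem of Bernoulli type, and they are selected at the order $d|\ln d|^2$. In particular, minimizers can break symmetry.

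In a smooth planar domain, forbidding the control in a disc of radius $d^\alpha$ has no macroscopic effect if $\alpha>1/2$. If $\alpha<1/2$, the limit is not constant and solves a singular Liouville equation.

Finally, under Gompertz growth the minimizer is unique for every $d$. If the growth rate and the maximal dose are constant and a region cannot be treated, the optimal treatment is positive everywhere else and maximal along the smooth part of the rim of that region.
\end{abstract}

\section{Introduction}

Reaction--diffusion equations describe how a population of organisms, or of tumor cells, settles in a heterogeneous habitat, and the integral of the steady state measures its size (see \cite{CC}). With a logistic reaction term the steady state solves
\begin{equation}\label{P}
\begin{cases}
-d\Delta u=m(x)u-s(x)u^2,\quad u>0 & \text{ in }\Omega,\\
\partial_\nu u=0 & \text{ on }\partial\Omega .
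\end{cases}
\end{equation}
Here $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with Lipschitz boundary, $d>0$ is the diffusion rate, and the competition rate $s$ satisfies
\begin{equation}\label{ipo:s}
0<\underline s\le s(x)\le 1\quad\text{a.e. in }\Omega,
\end{equation}
the upper bound being a normalization. The control $m$ varies in the class
\[
\Mcal:=\Big\{0\le m\le\mb(x)\ \text{ a.e. in }\Omega,\ \into m=M\Big\},\qquad 0\le\mb\in L^\infty(\Omega),\quad 0<M<\into\mb ,
\]
and we are interested in the problem
\begin{equation}\label{eq:min}
\min_{m\in\Mcal}J_d(m),\qquad J_d(m):=\into u .
\end{equation}
Usually $m$ is read as a distribution of resources. One may also read $\mb$ as the proliferation rate of a tumor and $\mb-m$ as a cytostatic treatment with a given total dose. Then \eqref{eq:min} asks for the best treatment.

Most of the literature concerns the maximization of $J_d$, with $s$ and $\mb$ constant. Maximizers are bang-bang \cite{NY,MNP2}, they concentrate for large $d$ in dimension one \cite{MNP1}, and they fragment for small $d$ \cite{MRB,MNP2}; their free boundaries are studied in \cite{FMP}. For constant $s$ and $\mb$ the minimization was settled by Lou \cite{Lou}: for every $d$, the only minimizer is the constant $M/|\Omega|$. When $s$ varies, the dependence of $J_d$ on $d$ for given coefficients is studied in \cite{DNZ,GHN,RB}.

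Recently Bulai, Gladiali and Pellacci \cite{BGP} extended Lou's theorem to Gompertz growth. They asked what the minimizers are when $s$ is not constant, or when $\mb$ vanishes on a set of positive measure, and they pointed out that both questions are open for the logistic model too \cite[Remarks 5.5 and 5.6]{BGP}. Our main result shows that, under logistic growth and for small $d$, the two questions lead to the same shape optimization problem.

As $d\to0^+$, $J_d(m)$ tends to $\into m/s$. If the level sets of $s$ are negligible, this limit has a single minimizer (see Proposition \ref{pro:zero}). But if $s$ is constant, or is maximal on a set with room for the whole budget, all the controls supported in that set have the same limit cost. The choice among them is then made by diffusion. To treat this case, we suppose that there is a nonempty open set $Z\subset\Omega$, the \emph{hostile region}, such that, with $D:=\Omega\setminus\overline Z$:
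\begin{itemize}
\item[(H1)] there is $c_0>0$ such that $|Z\cap B_r(x)|\ge c_0r^n$ for all $x\in\overline Z$ and $0<r\le1$;
\item[(H2)] for some open set $Z_0\subset Z$, possibly empty, $\mb=0$ a.e. in $Z_0$ and $s<1$ a.e. in $Z\setminus Z_0$;
\item[(H3)] $s=1$ a.e. in $D$, $\mb$ is continuous and positive in $\overline\Omega\setminus\overline Z$, and $M<\int_D\mb$.
\end{itemize}
Every Lipschitz open set satisfies (H1). The model cases are $s\equiv1$, $\mb=\chi_D$, and $\mb\equiv1$, $s=1-\sigma\chi_Z$ with $0<\sigma<1$. We set
\[
H_Z:=\{w\in H^1(\Omega):\ 0\le w\le 1,\ w=0\text{ a.e. in }Z\},\qquad
\Capa(\omega):=\inf\Big\{\into|\nabla w|^2:\ w\in H_Z,\ w=1\text{ a.e. in }\omega\Big\}.
\]
When the capacity of a measurable set $\omega$ is finite, it is attained by a unique function $w_\omega$. The limit problem is
\begin{equation}\label{eq:bern}
\Lambda:=\inf\Big\{\Capa(\omega):\ \omega\subset\Omega,\ \int_\omega\mb\ge M\Big\}.
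\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{ipo:s} and {\rm(H1)--(H3)}. Then $0<\Lambda<\infty$ and
\[
\min_{\Mcal}J_d=M+\big(\Lambda+o(1)\big)\,d\,|\ln d|^2\qquad\text{as }d\to0^+ .
\]
Let $m_d$ be minimizers, with states $u_d$. Every sequence $d\to0^+$ has a subsequence along which
\[
m_d\to\mb\chi_\omega\ \text{ and }\ u_d\to\mb\chi_\omega\quad\text{in }L^1(\Omega),\qquad
\frac{\ln u_d}{|\ln d|}\to w_\omega-1\quad\text{in }H^1(\Omega),
\]
where $\omega\subset D$ is a solution of \eqref{eq:bern} and $\int_\omega\mb=M$.
\end{theorem}

When $\mb$ is constant in $D$, \eqref{eq:bern} is the volume constrained problem of Aguilera, Alt and Caffarelli \cite{AAC}, with a natural boundary condition on $\partial\Omega$. This is the variational form of Bernoulli's free boundary problem, in which $w_\omega$ is harmonic between $Z$ and $\omega$ and $|\nabla w_\omega|$ is constant on $\partial\omega\cap D$. We refer to \cite{Vel} for its regularity theory, which we do not need.

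Thus Lou's theorem is unstable for small diffusion. A fixed hostile region, however small, turns the uniform minimizer into an asymptotically bang-bang one. Uniqueness is lost as well.

\begin{corollary}\label{cor:sym}
Let $n\ge2$, $\Omega=B_1$, $s\equiv1$ and $\mb=\chi_{B_1\setminus B_r}$ with $0<r<1$. There is $M_0>0$ such that, for each $M\in(0,M_0)$ and all sufficiently small $d$, no solution of \eqref{eq:min} is radial.
\end{corollary}

Theorem \ref{th:main} follows from a $\Gamma$-convergence result (Theorem \ref{th:gamma}), whose limit depends on $m$ only through the set $\{m>0\}$. The starting point is Lou's identity \eqref{eq:lou}, which involves the Dirichlet integral of $\ln u$. For a nearly optimal control, $u$ is at most $d^{1+o(1)}$ in $Z$, and it is of order one where the resources are. So $\ln u$ has to climb by $|\ln d|$, and the cheapest way to do so is measured by a capacity. The converse requires a prescribed profile of $\ln u$ to be produced, at no extra cost, by an admissible control. This is the purpose of Lemma \ref{le:comp}. The mechanism recalls the high activation energy limit in combustion \cite{BCN}, where an exponential nonlinearity also gives rise to Bernoulli's condition.

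It is natural to ask how small the hostile region can be, compared with $d$, and still affect the whole habitat. In the plane we find the threshold exponent, together with a family of intermediate limits.

\begin{theorem}\label{th:hole}
Let $\Omega\subset\R^2$ have a $C^\infty$ boundary, $0\in\Omega$, $s\equiv1$, $0<M<|\Omega|$, and $\mb=\chi_{\Omega\setminus B_\rho}$ with $\rho=d^\alpha$, where $\alpha>0$, $\alpha\ne\frac12$. Let $m_d$ be minimizers, with states $u_d$. Every sequence $d\to0^+$ has a subsequence along which $m_d\wsto m_0$ in $L^\infty(\Omega)$ and $u_d\to m_0$ in $L^1(\Omega)$, where $m_0$ is as follows.
\begin{itemize}
\item[(i)] If $\alpha>\frac12$, then $m_0=M/|\Omega|$.
\item[(ii)] If $\alpha<\frac12$, let $\beta:=\frac1\alpha-2$. Then $m_0=e^v\le1$, the ratio $m_0(x)/|x|^\beta$ has a finite positive limit at $0$, and for some $\lambda>0$
\begin{equation}\label{eq:liouville}
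-\Delta v=\lambda e^v\chi_{\{v<0\}}-2\pi\beta\,\delta_0\ \text{ in }\Omega,\qquad\partial_\nu v=0\ \text{ on }\partial\Omega .
\end{equation}
\end{itemize}
\end{theorem}

In the language of \cite{Troy}, the metric $m_0|dx|^2$ has constant positive curvature where $m_0<1$, and a conical point of angle $\pi/\alpha$ at the origin. The proof shows that $v$ minimizes the renormalized energy \eqref{eq:I}. The splitting into a divergent term, a core energy and a renormalized energy is modeled on \cite{BBH}. Our core problem has a nonlinear equation as a constraint, and we solve it by means of a hidden convexity (Lemma \ref{le:core}).

We finally return to the model of \cite{BGP}, where $m$ is a treatment, $s$ is a growth rate and $K>0$:
\begin{equation}\label{G}
-d\Delta u=s(x)u\ln\frac Ku-m(x)u,\quad u>0\ \text{ in }\Omega,\qquad\partial_\nu u=0\ \text{ on }\partial\Omega .
\end{equation}
We write $\widetilde J_d(m)$ for the integral of its solution. Here the behavior is very different.

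\begin{theorem}\label{th:gomp}
Let $\Omega$ be of class $C^2$, assume \eqref{ipo:s}, and let $d>0$.
\begin{itemize}
\item[(i)] $\widetilde J_d$ has a unique minimizer $m_*$ in $\Mcal$.
\item[(ii)] Let $y$ solve $-2d\Delta y+e^y=s$ in $\Omega$, $\partial_\nu y=0$ on $\partial\Omega$, and choose $\tau\in\R$ so that the function
\begin{equation}\label{eq:formula}
s\,(\tau-y)+\tfrac12(e^y-s)+d|\nabla y|^2
\end{equation}
has integral $M$. If this function lies between $0$ and $\mb$, it is equal to $m_*$.
\item[(iii)] Let $s\equiv1$ and $\mb=\kappa\chi_{\Omega\setminus Z}$, with $\kappa>0$ and $Z\subset\Omega$ open. Then $m_*$ is bounded below by a positive constant in $\Omega\setminus Z$, and $m_*=\mb$ near each point of $\partial Z\cap\Omega$ at which $Z$ satisfies an interior sphere condition. As $d\to0^+$, $m_*\wsto M\chi_{\Omega\setminus Z}/|\Omega\setminus Z|$.
\end{itemize}
\end{theorem}

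Part (iii) proves the saturation of the constraint that was observed numerically in \cite[Remark 5.6]{BGP}. Part (i) rests on the duality between viscous Hamilton--Jacobi and Fokker--Planck equations, which is familiar from mean field games \cite{LL}. The change of variable $v=\ln u$ is also used in \cite{FMP,BGP}.

Section \ref{se:ell} contains the estimates on \eqref{P}, and Section \ref{se:lim} deals with the limit problem \eqref{eq:bern}. In Section \ref{se:asym} we prove the $\Gamma$-convergence result, Theorem \ref{th:main} and Corollary \ref{cor:sym}. Theorems \ref{th:hole} and \ref{th:gomp} are proved in Sections \ref{se:hole} and \ref{se:gomp}.

\vskip5pt
{\bf Notation.}
\begin{itemize}
\item $\|\cdot\|_q$ is the norm of $L^q(\Omega)$, $f^\pm$ are the positive and negative parts of $f$, and $B_r:=B_r(0)$.
\item $L:=|\ln d|$. Given a state $u$ or $u_d$, we write $v:=\ln u$ or $v_d:=\ln u_d$.
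\item $C$ is a positive constant, independent of $d$, which may change from line to line.
\end{itemize}

\section{The elliptic problem}\label{se:ell}

For every bounded $m\ge0$, $m\not\equiv0$, problem \eqref{P} has a unique positive weak solution (see \cite{CC}). It is continuous and positive in $\overline\Omega$ by the De Giorgi--Moser theory, which extends to a Lipschitz boundary by reflection. For $m\in\Mcal$ the maximum principle gives
\[
u\le N:=\|\mb\|_\infty/\underline s .
\]
Since $\Mcal$ is weakly-$*$ compact, \eqref{eq:min} has a solution by the direct method. We first record the consequences of dividing the equation by $u$, as in \cite{Lou}.

\begin{lemma}\label{le:basic}
Let $m\in\Mcal$. For every $\zeta\in H^1(\Omega)\cap L^\infty(\Omega)$,
\begin{equation}\label{eq:test}
\into\zeta\,(su-m)=d\into\zeta|\nabla v|^2-d\into\nabla\zeta\cdot\nabla v .
\end{equation}
In particular
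\begin{equation}\label{eq:lou}
J_d(m)-M=d\into|\nabla v|^2+\into(1-s)u .
\end{equation}
Moreover
\begin{equation}\label{eq:poinc}
\Big|\Big\{u\ge\frac M{2|\Omega|}\Big\}\Big|\ge\frac M{2N},\qquad \|v\|_2\le C(1+\|\nabla v\|_2).
\end{equation}
Finally, if $d\to0^+$ and $J_d(m_d)\to M$, then $su_d-m_d\wsto0$ in $L^\infty(\Omega)$.
\end{lemma}

\begin{proof}
Testing \eqref{P} with $\zeta/u$ gives \eqref{eq:test}, and $\zeta=1$ gives \eqref{eq:lou}. The first bound in \eqref{eq:poinc} follows from $\into u\ge M$ and $u\le N$. Thus $|v|\le C$ on a set whose measure is bounded below, and the Poincar\'e--Wirtinger inequality gives the second bound. If $J_d(m_d)\to M$, then $d\|\nabla v_d\|_2^2\to0$. So the right-hand side of \eqref{eq:test} tends to zero for every smooth $\zeta$.
\end{proof}

The next bound is due to Keller and Osserman \cite{Kel,Oss}.

\begin{lemma}\label{le:ko}
Let $u$ be a bounded positive solution of $d\Delta u=su^2$ in $B_r(x_0)$. Then $u(x_0)\le Ad/r^2$, with $A:=(4n+24)/\underline s$.
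\end{lemma}

\begin{proof}
The function $b:=Adr^2(r^2-|x-x_0|^2)^{-2}$ satisfies $d\Delta b\le\underline s\,b^2$ and blows up on $\partial B_r(x_0)$. Testing with $(u-b)^+$ we find $u\le b$.
\end{proof}

We now estimate the cost of a control that is close to $se^\ell$, for a given profile $\ell$. No second derivatives of $\ell$ and no boundary conditions are needed. The test function is a relative of the one in \cite{BO}.

\begin{lemma}\label{le:comp}
Let $\ell$ be Lipschitz continuous, $\bar u:=e^\ell$ and $0<\delta<1$. Suppose that $m\in\Mcal$ and
\[
m\le s\bar u,\qquad d|\nabla\ell|^2\le\delta s\bar u\qquad\text{a.e. in }\Omega .
\]
Then
\[
J_d(m)-M\le\frac d{1-\delta}\into|\nabla\ell|^2+2\into(s\bar u-m)+\Big(1+\frac1{4\underline s}\Big)\into(1-s)\bar u .
\]
\end{lemma}

\begin{proof}
Let $q:=u/\bar u$ and $r:=s\bar u-m\ge0$, and take $\zeta=1-q$ in \eqref{eq:test}. Since $\nabla q=q(\nabla v-\nabla\ell)$ and $su-m=s\bar u(q-1)+r$, we obtain
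\[
d\into|\nabla v|^2+\into s\bar u(q-1)^2=d\into q\,\nabla\ell\cdot\nabla v+\into r(1-q).
\]
By Young's inequality and $q>0$,
\[
d\into|\nabla v|^2+2\into s\bar u(q-1)^2\le d\into q^2|\nabla\ell|^2+2\into r .
\]
We insert $q^2\le\frac1{1-\delta}+\frac1\delta(q-1)^2$ and use the assumption on $\nabla\ell$. This gives
\[
d\into|\nabla v|^2+\into s\bar u(q-1)^2\le\frac d{1-\delta}\into|\nabla\ell|^2+2\into r .
\]
On the other hand,
\[
(1-s)u=(1-s)\bar u+(1-s)\bar u(q-1)\le(1-s)\bar u+\frac{(1-s)^2}{4s}\bar u+s\bar u(q-1)^2 .
\]
The last two inequalities and \eqref{eq:lou} prove the claim.
\end{proof}

The leading order of the problem is elementary, and it requires none of (H1)--(H3).

\begin{proposition}\label{pro:zero}
As $d\to0^+$, $J_d(m)\to\into m/s$ for every $m\in\Mcal$, and every weak-$*$ limit of minimizers minimizes $\into m/s$ in $\Mcal$. If the level sets of $s$ are negligible, minimizers converge in $L^1(\Omega)$ to $\mb\chi_{\{s>t\}}$, where $\int_{\{s>t\}}\mb=M$.
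\end{proposition}

\begin{proof}
Let $m_d\wsto m$ and $u_d\wsto\widetilde u$. Using \eqref{eq:test} with $\zeta^2$ in place of $\zeta$, we get $\into\zeta^2(su_d-m_d)\ge-d\into|\nabla\zeta|^2$. Hence $s\widetilde u\ge m$, and $\liminf J_d(m_d)\ge\into m/s$. If $m_d=m$ for all $d$, integrating \eqref{P} gives $\into su_d^2=\into mu_d$. Then $\into\widetilde u(s\widetilde u-m)\le0$, and so $s\widetilde u=m$. The first two claims follow. The last one follows from the bathtub principle, because for $m_d\in\Mcal$ and every set $\omega$
\begin{equation}\label{eq:strong}
m_d\wsto\mb\chi_\omega\quad\Longrightarrow\quad\|m_d-\mb\chi_\omega\|_1=\int_\omega(\mb-m_d)+\int_{\Omega\setminus\omega}m_d\to0 .\qedhere
\end{equation}
\end{proof}

\section{The limit problem}\label{se:lim}

In this section and the next we assume (H1)--(H3). By (H1) the set $\partial Z$ has no point of density one, so $|\partial Z|=0$. In particular, if $w\in H_Z$, then $\{w>0\}\subset D$ up to a null set.

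\begin{lemma}\label{le:dens}
Every $w\in H_Z$ is the limit, in $H^1(\Omega)$ and a.e., of Lipschitz functions $w_k\in H_Z$ that vanish in a neighborhood of $\overline Z$.
\end{lemma}

\begin{proof}
Extend $w$ to $H^1(\R^n)$, and let $Z_r:=\{x\in\R^n:\dist(x,Z)<r\}$. For small $r$, let $\{x_i\}$ be a maximal $r$-separated subset of $\overline Z$. The balls $B_{3r}(x_i)$ cover $Z_{2r}$ with bounded overlap, and by (H1) $w$ vanishes on a fixed fraction of each of them. Poincar\'e's inequality gives
\[
\int_{Z_{2r}}w^2\le Cr^2\int_{Z_{3r}}|\nabla w|^2=o(r^2),
\]
since $\nabla w=0$ a.e. in $\overline Z$. Let $\eta_r$ be a cut-off function equal to $0$ in $Z_r$ and to $1$ outside $Z_{2r}$, with $|\nabla\eta_r|\le C/r$. Then $\eta_rw\to w$ in $H^1$. It remains to mollify and to truncate at the levels $0$ and $1$.
\end{proof}

The bang-bang property will come from the saturation of the constraint in \eqref{eq:bern}.

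\begin{proposition}\label{pro:sat}
Let $w\in H_Z$ and $\omega:=\{w=1\}$. If $\int_\omega\mb\ge M$ and $\into|\nabla w|^2=\Lambda$, then $\int_\omega\mb=M$.
\end{proposition}

\begin{proof}
Suppose that $\int_\omega\mb>M$. For every sufficiently small ball $B\Subset D$, the set $\omega\setminus B$ is admissible in \eqref{eq:bern}. So harmonic replacement in $B$ cannot lower the energy of $w$, and $w$ is harmonic in $D$. Since $|\omega|>0$, the maximum principle gives $w\equiv1$ in a connected component $D_1$ of $D$.

Let $w_k$ be as in Lemma \ref{le:dens}. Near each point of $\Omega$, either $\chi_{D_1}$ is constant or $w_k$ vanishes. Hence $w_k\chi_{D_1}\in H^1(\Omega)$, with gradient $\chi_{D_1}\nabla w_k$. In the limit we find $\chi_{D_1}\in H^1(\Omega)$. This is impossible, as $\Omega$ is connected and $0<|D_1|<|\Omega|$.
\end{proof}

For $m\in\Mcal$ we define
\[
F(m):=\Capa(\{m>0\}).
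\]
The set $\{m>0\}$ is admissible in \eqref{eq:bern}. Conversely, if $\omega$ is admissible, a multiple of $\mb\chi_\omega$ belongs to $\Mcal$. Therefore
\begin{equation}\label{eq:infF}
\inf_{\Mcal}F=\Lambda<\infty ,
\end{equation}
where finiteness follows from (H3), by taking $\omega=\{x\in\Omega:\dist(x,Z)>r\}$ with $r$ small.

We say that two Lipschitz functions $w,h$ on $\overline\Omega$ form a \emph{regular pair} if
\begin{itemize}
\item $w\in H_Z$, $w$ vanishes in a neighborhood of $\overline Z$, and $|\nabla w|^2\le Cw$ a.e. for some $C$;
\item $h>0$ in $\overline\Omega$, $h\le\mb$ in $\{w>0\}$, and $\int_{\{w=1\}}h=M$.
\end{itemize}

\begin{lemma}\label{le:pairs}
Let $m\in\Mcal$ with $F(m)<\infty$. There are regular pairs $(w_j,h_j)$ such that $h_j\chi_{\{w_j=1\}}\to m$ in $L^1(\Omega)$ and $\into|\nabla w_j|^2\to F(m)$.
\end{lemma}

\begin{proof}
Let $w:=w_{\{m>0\}}$ and fix $\eta\in(0,1)$. For small $\tau>0$ set
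\[
\Phi(t):=\min\{1,\ (1+\tau)t,\ t^2/\tau\},\qquad t\in[0,1].
\]
Then $0\le\Phi'\le4$, $(\Phi')^2\le C_\tau\Phi$, and $\Phi(t)=1$ for $t\ge1/(1+\tau)$. By dominated convergence we can fix $\tau$ so that $\|\Phi(w)-w\|_{H^1}<\eta$.

Let $A:=\{w>1/(1+\tau)\}$. The set $A\setminus\{w=1\}$ has positive measure, since otherwise $\max\{w,1/(1+\tau)\}$ would be a nonconstant function with zero gradient. As $\mb>0$ in $D$, we deduce $\int_A\mb>M$. Hence the function
\[
g:=(1-\eta)m+\eta\,\mb\chi_A
\]
vanishes outside $A$ and satisfies $0\le g\le\mb$, $\into g>M$ and $\|g-m\|_1\le C\eta$.

Let $w_k\to w$ be given by Lemma \ref{le:dens}. Then $\Phi(w_k)\to\Phi(w)$ in $H^1(\Omega)$, and at a.e. point of $A$ we have $\Phi(w_k)=1$ for large $k$. So we can choose $k$ such that $\widetilde w:=\Phi(w_k)$ and $E:=\{\widetilde w=1\}$ satisfy $\|\widetilde w-w\|_{H^1}<\eta$ and $\int_Eg>M$. The latter implies $\int_{\Omega\setminus E}g\le C\eta$. Note that $|\nabla\widetilde w|^2$ is bounded by a multiple of $\widetilde w$.

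On the support $S$ of $\widetilde w$, which is a compact subset of $\overline\Omega\setminus\overline Z$, the function $\mb$ is continuous and positive. So $g$ can be approximated in $L^1(S)$ by Lipschitz functions $h$ that are positive in $\overline\Omega$ and satisfy $h\le\mb$ in $S$. Choose one with $\|h-g\|_{L^1(S)}<\eta$ and $\int_Eh>M$, and multiply it by $M/\int_Eh\in[1-C\eta,1]$. We obtain a regular pair $(\widetilde w,h)$ with $\|h\chi_E-m\|_1\le C\eta$, where $C$ does not depend on $\eta$.
\end{proof}

\section{Asymptotic study as $d\to0^+$}\label{se:asym}

We consider the rescaled cost
\[
F_d(m):=\frac{J_d(m)-M}{dL^2},\qquad m\in\Mcal,\quad 0<d<1 .
\]
The next result says in particular that $F_d$ $\Gamma$-converges to $F$ in the weak-$*$ topology of $\Mcal$.

\begin{theorem}\label{th:gamma}
Assume \eqref{ipo:s} and {\rm(H1)--(H3)}, and let $d\to0^+$.
\begin{itemize}
\item[(i)] Let $m_d\wsto m$ with $F_d(m_d)$ bounded. Then a subsequence of $w_d:=1+v_d/L$ converges weakly in $H^1(\Omega)$ to a function $w$ such that $w^+\in H_Z$ and $w=1$ a.e. in $\{m>0\}$. Along this subsequence,
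\begin{equation}\label{eq:chain}
F(m)\le\into|\nabla w^+|^2\le\into|\nabla w|^2\le\liminf\into|\nabla w_d|^2\le\liminf F_d(m_d).
\end{equation}
\item[(ii)] For every $m\in\Mcal$ there are $m_d\in\Mcal$ such that $m_d\to m$ in $L^1(\Omega)$ and $\limsup F_d(m_d)\le F(m)$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1: proof of (i).} Since $u_d=d\,e^{Lw_d}$, identity \eqref{eq:lou} reads
\begin{equation}\label{eq:Fd}
F_d(m_d)=\into|\nabla w_d|^2+\into(1-s)\frac{e^{Lw_d}}{L^2}.
\end{equation}
By \eqref{eq:poinc}, $w_d$ is bounded in $H^1(\Omega)$. So a subsequence converges weakly and a.e. to some $w$, and $w\le1$ because $u_d\le N$.

On the set $\{w<1\}$ we have $u_d=d^{1-w_d}\to0$ a.e., and also in $L^1$ by dominated convergence. Since $su_d\wsto m$ by Lemma \ref{le:basic}, $m$ vanishes a.e. on this set.

At each point of $Z_0$, Lemma \ref{le:ko} shows that $e^{Lw_d}=u_d/d$ stays bounded, so $w\le0$ a.e. in $Z_0$. On the set $\{w>0\}$ we have $e^{Lw_d}/L^2\to\infty$ a.e. By \eqref{eq:Fd} and Fatou's lemma, $s=1$ a.e. on this set. In view of (H2), $w\le0$ a.e. in $Z$. Thus $w^+\in H_Z$, and \eqref{eq:chain} follows from \eqref{eq:Fd}.

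{\bf Step 2: proof of (ii).} By Lemma \ref{le:pairs} and a diagonal argument, it is enough to consider a regular pair $(w,h)$ and to find $m_d\in\Mcal$ with
\[
m_d\to h\chi_{\{w=1\}}\ \text{ in }L^1(\Omega),\qquad\limsup F_d(m_d)\le\into|\nabla w|^2 .
\]
Let $\eps:=dL^{3/2}$. For small $d$ we have $L/2\le\ln(1/\eps)\le L$, and $\ln(1/\eps)/L\to1$. We set
\[
\bar u=e^\ell:=\lambda_d\,h\,\eps^{1-w},\qquad m_d:=\bar u\,\chi_{\{w>0\}},
\]
with $\lambda_d$ chosen so that $\into m_d=M$. The integral $\int_{\{w>0\}}h\eps^{1-w}$ is at least $M$ and tends to $M$. Hence $\lambda_d\le1$ and $\lambda_d\to1$. It follows that $m_d\in\Mcal$ and $m_d\to h\chi_{\{w=1\}}$ in $L^1(\Omega)$.

Since $s=1$ in $\{w>0\}$, we have $m_d\le s\bar u$. Moreover, the bound $|\nabla w|^2\le Cw$ gives
\[
d|\nabla\ell|^2\le Cd\,(1+L^2w),\qquad\text{while}\qquad s\bar u\ge C^{-1}dL^{3/2}e^{Lw/2}\ge C^{-1}dL^{3/2}\Big(1+\frac{Lw}2\Big).
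\]
So Lemma \ref{le:comp} applies with $\delta=CL^{-1/2}$. The functions $s\bar u-m_d$ and $(1-s)\bar u$ vanish in $\{w>0\}$, and they are bounded by $C\eps$ elsewhere. Therefore
\[
F_d(m_d)\le\frac1{(1-\delta)L^2}\into\big|\nabla\ln h+\ln(1/\eps)\nabla w\big|^2+CL^{-1/2}\longrightarrow\into|\nabla w|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $m_d$ be minimizers. By Theorem \ref{th:gamma}(ii) and \eqref{eq:infF}, $\limsup F_d(m_d)\le\Lambda$. From any sequence $d\to0^+$ we extract a subsequence such that $m_d\wsto m\in\Mcal$ and Theorem \ref{th:gamma}(i) holds. Since $F(m)\ge\Lambda$, all the terms in \eqref{eq:chain} are equal to $\Lambda$. This proves the expansion of $\min J_d$ and, with \eqref{eq:Fd}, the strong convergence $w_d\to w$ in $H^1(\Omega)$.

It also gives $\nabla w^-=0$. As $w=1$ on a set of positive measure, $w^-=0$ and $w\in H_Z$. Since $w$ is not constant, $\Lambda>0$. The set $\omega:=\{w=1\}$ contains $\{m>0\}$, so it solves \eqref{eq:bern} and $w=w_\omega$. Proposition \ref{pro:sat} yields $\int_\omega\mb=M=\int_\omega m$. Hence $m=\mb\chi_\omega$, and $m_d\to m$ in $L^1(\Omega)$ by \eqref{eq:strong}.

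Finally, $u_d\wsto m/s=m$ by Lemma \ref{le:basic}, and
\[
\into su_d^2=\into m_du_d\to\into m^2=\into sm^2 .
\]
Thus $u_d\to m$ in $L^2(\Omega)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
Here $Z=B_r$. Let $\omega$ be a radial set of positive measure and finite capacity. By uniqueness $w_\omega$ is radial. It vanishes at the radius $r$ and equals $1$ at some radius in $(r,1)$, so the Cauchy--Schwarz inequality gives $\Capa(\omega)\ge|\partial B_1|\,r^{n-1}$. On the other hand, since $n\ge2$, the capacity of a ball that shrinks to a point of $D$ tends to zero. Hence \eqref{eq:bern} has no radial solution if $M$ is small. If there were radial minimizers along a sequence $d\to0^+$, Theorem \ref{th:main} would provide one.
\end{proof}

\begin{remark}
Theorem \ref{th:main} concerns the limit $d\to0^+$; we do not claim that minimizers are bang-bang for a fixed $d$. When the level $t$ at which the budget is exhausted is a plateau of $s$ below its maximum, we only know the first part of Proposition \ref{pro:zero}.
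\end{remark}

\section{Proof of Theorem \ref{th:hole}}\label{se:hole}

In this section the assumptions of Theorem \ref{th:hole} are in force, so that all states satisfy $u\le1$. Until the final proof we suppose $\alpha<\frac12$. Then $\beta>0$ and $d=\rho^{\beta+2}$. Let $G$ solve
\[
\Delta G=2\pi\Big(\delta_0-\frac1{|\Omega|}\Big)\ \text{ in }\Omega,\qquad\partial_\nu G=0\ \text{ on }\partial\Omega .
\]
We write $G=\ln|x|+H$ with $H\in C^\infty(\overline\Omega)$, and we normalize by $H(0)=0$. The renormalized energy and its domain are
\begin{equation}\label{eq:I}
I(h):=\into|\nabla h|^2+\frac{4\pi\beta}{|\Omega|}\into h,\qquad
\mathcal A:=\Big\{h\in H^1(\Omega):\ \beta G+h\le0,\ \into e^{\beta G+h}=M\Big\}.
\end{equation}
The class $\mathcal A$ is not empty, since it contains $\min\{-\beta G,t\}$ for a suitable $t\in\R$.

We first split the energy. Let $G_\rho:=\ln\max\{|x|,\rho\}+H$. With a function $v\in H^1(\Omega)$ we associate
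\begin{equation}\label{eq:hV}
h:=v-\beta G_\rho\ \text{ in }\Omega,\qquad V(y):=v(\rho y)-\beta\ln\rho\ \text{ in }B_1 .
\end{equation}
If $e^v$ is a state, then $U:=e^V$ solves $\Delta U=U^2$ in $B_1$. We define the core energy
\[
\mathcal C(V):=\int_{B_1}|\nabla V|^2-2\beta\int_{\partial B_1}V,
\]
and we denote by $I_\rho$ the functional $I$ with both integrals restricted to $\Omega\setminus B_\rho$.

\begin{lemma}\label{le:split}
If $\|v\|_{H^1}^2\le CL$, then, as $d\to0^+$,
\[
\into|\nabla v|^2=\beta^2\|\nabla G_\rho\|_2^2+\mathcal C(V)+I_\rho(h)+o(1).
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\into\nabla G_\rho\cdot\nabla h=\frac{2\pi}{|\Omega|}\into h-\frac1\rho\int_{\partial B_\rho}h$. Hence
\[
\into|\nabla v|^2=\beta^2\|\nabla G_\rho\|_2^2+I_\rho(h)+\Big[\int_{B_\rho}|\nabla h|^2-\frac{2\beta}\rho\int_{\partial B_\rho}h\Big]+\frac{4\pi\beta}{|\Omega|}\int_{B_\rho}h .
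\]
In $B_\rho$ we have $h=V(x/\rho)-\beta H$, so the bracket equals $\mathcal C(V)+O(\rho\sqrt L)$. The last term is $O(\rho\sqrt L)$ by the Cauchy--Schwarz inequality.
\end{proof}

The core problem can be solved exactly.

\begin{lemma}\label{le:core}
Let $\gamma:=\beta+\sqrt{\beta^2+4\beta}$. There is a smooth radial solution $U_0=e^{V_0}$ of $\Delta U=U^2$ in $\overline B_1$ with $V_0'(1)=\gamma$ and $U_0(1)\ge\frac32\gamma^2$. Moreover $\mathcal C(V)\ge\mathcal C(V_0)$ for every $V\in H^1(B_1)\cap L^\infty(B_1)$ such that $e^V$ solves the same equation.
\end{lemma}

\begin{proof}
Let $Y$ be the radial solution with $Y(0)=1$. It is increasing, and by Lemma \ref{le:ko} it blows up at a finite radius. So $aY'(a)/Y(a)=\gamma$ for some $a>0$, and we take $U_0(r):=a^2Y(ar)$. From $U_0'\ge0$ and $U_0''\le U_0^2$ we get $(U_0')^2\le\frac23U_0^3$, that is,
\begin{equation}\label{eq:grad}
|\nabla V_0|^2\le\tfrac23U_0 .
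\end{equation}
In particular $U_0(1)\ge\frac32\gamma^2$. Let $p$ be the solution, necessarily radial, of
\begin{equation}\label{eq:p}
-\Delta p+2U_0p=\frac{2\Delta V_0}{U_0}=2-\frac{2|\nabla V_0|^2}{U_0}\ \text{ in }B_1,\qquad p=0\ \text{ on }\partial B_1 .
\end{equation}
The right-hand side is positive by \eqref{eq:grad}, and $(-\Delta+2U_0)(1/U_0)=3-2|\nabla V_0|^2/U_0$. By the maximum principle, $\psi:=U_0p$ satisfies $0\le\psi\le1$. Consequently the functional
\[
\mathcal L(V):=\int_{B_1}\Big((1-\psi)|\nabla V|^2+\nabla\psi\cdot\nabla V+\psi e^V\Big)-2\beta\int_{\partial B_1}V
\]
is convex on $H^1(B_1)\cap L^\infty(B_1)$. If $\Delta e^V=e^{2V}$, testing with $\psi e^{-V}$ shows that $\mathcal L(V)=\mathcal C(V)$. So it suffices to prove that $V_0$ is a critical point of $\mathcal L$. Setting
\[
X:=2(1-\psi)\nabla V_0+\nabla\psi=2\nabla V_0+U_0\nabla p-p\nabla U_0,
\]
this means that $\dive X=\psi U_0$ in $B_1$ and $X\cdot\nu=2\beta$ on $\partial B_1$.

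The first identity follows from \eqref{eq:p}. For the second, note that by scaling $2U_0+rU_0'=U_0(2+rV_0')$ lies in the kernel of $-\Delta+2U_0$. Multiplying \eqref{eq:p} by this function and integrating, we find
\[
-(2+\gamma)\,U_0(1)p'(1)=2\int_0^1(rV_0')'(2+rV_0')\,dr=4\gamma+\gamma^2 .
\]
Thus $X\cdot\nu=2\gamma+U_0(1)p'(1)=\gamma^2/(2+\gamma)$, which equals $2\beta$ by the choice of $\gamma$.
\end{proof}

We now construct competitors whose energy matches this core.

\begin{lemma}\label{le:upper}
For every $h\in\mathcal A$,
\[
\limsup_{d\to0^+}\Big[\frac{\min_{\Mcal}J_d-M}d-\beta^2\|\nabla G_\rho\|_2^2\Big]\le\mathcal C(V_0)+I(h).
\]
\end{lemma}

\begin{proof}
Fix $\sigma\in(0,1)$.

{\bf Step 1: the inner profile.} Let $g(r)$ decrease linearly from $\gamma$ to $\beta$ on $[1,1+\sigma]$, and let $g=\beta$ afterwards. We extend $V_0$ to a radial $C^{1,1}$ function on $\R^2$ by setting $rV_0'=g$ for $r\ge1$. Then $V_0=\beta\ln r+k$ for $r\ge2$, for some constant $k$. With $U_0=e^{V_0}$, the function $\mu:=U_0-\Delta U_0/U_0$ vanishes in $B_1$. Since $U_0\ge\frac32\gamma^2$ outside $B_1$,
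\begin{equation}\label{eq:mu}
0\le\mu=U_0-\frac{g'}r-\frac{g^2}{r^2}\le U_0+\frac\gamma\sigma\qquad\text{for }r>1 .
\end{equation}

{\bf Step 2: the outer profile.} Let $\phi:=-\beta G$. Call $f\in C^\infty(\overline\Omega)$ \emph{adapted} if $f<\phi$ in $\overline\Omega$, $\partial_\nu f=0$ on $\partial\Omega$, and $f=k-\beta H$ near $0$. We claim that every $f\in H^1(\Omega)$ with $f\le\phi$ is an $H^1$-limit of adapted functions.

By truncation we may assume that $f\le T$ for some large $T$. Choose $\phi_T\in C^\infty(\overline\Omega)$ with
\begin{equation}\label{eq:phiT}
\min\{\phi,T\}\le\phi_T\le\phi ,
\end{equation}
so that $\phi_T=\phi$ near $\partial\Omega$. Let $P_t$ be the Neumann heat semigroup. The functions $f_t:=\phi_T-P_t(\phi_T-f)-t$ are smooth, lie strictly below $\phi$, satisfy the boundary condition, and tend to $f$ in $H^1(\Omega)$ as $t\to0^+$. Since $n=2$, there are smooth cut-off functions $\eta$, equal to $1$ near $0$, whose support and $H^1$ norm are arbitrarily small. As $\phi\to+\infty$ at $0$, the functions $(1-\eta)f_t+\eta(k-\beta H)$ are then adapted. The claim follows.

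Next, since $M<|\Omega|$, there is $\xi\in C_c^\infty(\Omega\setminus\{0\})$ with $0\le\xi\le1$ and $\xi(\phi-h)\not\equiv0$. We apply the claim to $h\pm t\xi(\phi-h)$ with $t>0$ small. This gives adapted functions $h_0,h_1$, within distance $\sigma$ of $h$ in $H^1(\Omega)$, such that
\[
\into e^{\beta G+h_0}<M<\into e^{\beta G+h_1}.
\]
The functions $h_\theta:=(1-\theta)h_0+\theta h_1$, $0\le\theta\le1$, are adapted, and they all equal $k-\beta H$ in a fixed ball $B_{r_0}\subset\Omega$.

{\bf Step 3: the control.} For small $d$ we define
\[
v:=\beta\ln\rho+V_0(x/\rho)\ \text{ in }B_{r_0},\qquad v:=\beta G+h_\theta\ \text{ in }\Omega\setminus B_{2\rho}.
\]
The two expressions agree on the overlap. The function $u:=e^v\in W^{2,\infty}(\Omega)$ solves \eqref{P} with $m:=u-d\Delta u/u$. In $B_{r_0}$ we have $m=\rho^\beta\mu(x/\rho)$, and outside $B_{r_0}$ we have $m=u+O(d)$. Uniformly in $\theta$ and in small $d$, $u$ stays away from $1$ in $\Omega$, and away from $0$ outside $B_{r_0}$. So \eqref{eq:mu} gives $0\le m\le\mb$ for small $d$. Moreover $\into m$ is continuous in $\theta$ and tends to $\into e^{\beta G+h_\theta}$. Hence we can choose $\theta=\theta(d)$ so that $m\in\Mcal$.

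We now apply \eqref{eq:lou} and Lemma \ref{le:split}. Outside $B_{2\rho}$ the function $v-\beta G_\rho$ equals $h_\theta$. In $B_{2\rho}\setminus B_\rho$ it is bounded, and its Dirichlet integral is at most $2\pi\sigma\gamma^2+o(1)$. Thus the upper limit in the statement does not exceed
\[
\mathcal C(V_0)+\max_{0\le\theta\le1}I(h_\theta)+2\pi\sigma\gamma^2 .
\]
We conclude by letting $\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hole}]
(i) We apply Lemma \ref{le:comp} with the constant $\bar u=M/|\Omega\setminus B_\rho|$ and with $m=\bar u\chi_{\Omega\setminus B_\rho}$. It gives $\min J_d-M\le2\pi\rho^2=o(d)$. By \eqref{eq:lou}, $\|\nabla u_d\|_2\le\|\nabla v_d\|_2\to0$ and $\into u_d\to M$. Hence $u_d\to M/|\Omega|$ in $H^1(\Omega)$, and $m_d\wsto M/|\Omega|$ by Lemma \ref{le:basic}.

(ii) {\bf Step 1: convergence.} Since $\|\nabla G_\rho\|_2^2=O(L)$, Lemmas \ref{le:upper} and \ref{le:basic} give $\|v_d\|_{H^1}^2\le CL$ and $J_d(m_d)\to M$. Let $h_d$ be associated with $v_d$ as in \eqref{eq:hV}. By Lemmas \ref{le:split}, \ref{le:core} and \ref{le:upper},
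\begin{equation}\label{eq:Irho}
\limsup_{d\to0^+}I_\rho(h_d)\le\inf_{\mathcal A}I .
\end{equation}
Extend $h_d|_{\Omega\setminus B_\rho}$ to $\widetilde h_d\in H^1(\Omega)$ in such a way that $\|\nabla\widetilde h_d\|_2^2\le C\int_{\Omega\setminus B_\rho}|\nabla h_d|^2$. By scaling, $C$ does not depend on $\rho$. Removing a small fixed ball around $0$ from the set in \eqref{eq:poinc}, we see that $|\widetilde h_d|\le C$ on a set whose measure is bounded below. So $\|\widetilde h_d\|_2\le C(1+\|\nabla\widetilde h_d\|_2)$, and \eqref{eq:Irho} shows that $\widetilde h_d$ is bounded in $H^1(\Omega)$.

Along a subsequence, $\widetilde h_d\to h$ weakly in $H^1(\Omega)$ and a.e. Then $u_d\to m_0:=e^{\beta G+h}$ a.e. and in $L^1(\Omega)$, so that $h\in\mathcal A$. Lemma \ref{le:basic} gives $m_d\wsto m_0$. By \eqref{eq:Irho} and lower semicontinuity, $h$ minimizes $I$ in $\mathcal A$.

{\bf Step 2: the equation.} Let $v:=\beta G+h$, and choose $\xi\in C_c^\infty(\Omega\setminus\{0\})$ with $0\le\xi\le1$ and $\into\xi ve^v<0$. Given $f\in H^1(\Omega)$ with $f\le-\beta G$, the functions $(1+\tau\xi)(v+t(f-h))$ are nonpositive for $0\le t\le1$ and $|\tau|<1$. For small $t$, the implicit function theorem provides $\tau(t)$ that restores the mass constraint. Differentiating $I$ at $t=0^+$, we obtain
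\[
\into\nabla h\cdot\nabla(f-h)\ge\into\Big(\lambda e^v-\frac{2\pi\beta}{|\Omega|}\Big)(f-h),\qquad\text{where }\ 2\lambda:=\frac{I'(h)[\xi v]}{\into\xi ve^v}.
\]
So $h$ solves an obstacle problem with a bounded right-hand side. In particular it is a subsolution of a Neumann problem with bounded data, and hence it is bounded above. We may therefore replace the obstacle with the smooth function $\phi_T$ in \eqref{eq:phiT}, for a large $T>\sup h$, without changing the contact set. Since $\partial_\nu\phi_T=0$, the regularity theory for obstacle problems \cite{Troi} gives $h\in W^{2,q}(\Omega)$ for all $q<\infty$, with $\partial_\nu h=0$.

Away from the origin, $-\Delta v=\lambda e^v$ in $\{v<0\}$ and $\Delta v=0$ a.e. in $\{v=0\}$. This proves \eqref{eq:liouville}. Integrating it we get $\lambda\int_{\{v<0\}}e^v=2\pi\beta$, so $\lambda>0$. Finally, $m_0(x)/|x|^\beta\to e^{h(0)}$ as $x\to0$.
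\end{proof}

\section{Minimizers under Gompertz growth}\label{se:gomp}

In this section $\Omega$ is of class $C^2$ and $u$ solves \eqref{G}. Dividing $u$ by $K$, we may assume $K=1$. We use the following facts from \cite[Propositions 2.1 and 2.6, Lemmas 3.6 and 4.2]{BGP}. For each $m\in\Mcal$ the state is unique and satisfies $e^{-\|\mb\|_\infty/\underline s}\le u<1$ in $\Omega$. Minimizers of $\widetilde J_d$ exist. The adjoint problem
\[
-d\Delta p+(m+s+s\ln u)p=1\ \text{ in }\Omega,\qquad\partial_\nu p=0\ \text{ on }\partial\Omega,
\]
has a unique solution, and $\inf p>0$. The derivative of $\widetilde J_d$ in an admissible direction $g$ is $-\into\vfi g$, where $\vfi:=up$ is the switching function.

By elliptic regularity $u$ and $p$ belong to $W^{2,q}(\Omega)$ for all $q<\infty$. In terms of $v=\ln u$ and $\vfi$, the two equations become
\begin{equation}\label{eq:mfg}
-d\Delta v-d|\nabla v|^2+sv=-m,\qquad-d\dive(\nabla\vfi-2\vfi\nabla v)+s\vfi=u,
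\end{equation}
with homogeneous Neumann conditions.

\begin{lemma}\label{le:convex}
Let $m,m_*\in\Mcal$, with states $u,u_*$. Let $\vfi_*$ be the switching function of $m_*$ and $z:=\ln(u/u_*)$. Then
\begin{equation}\label{eq:exact}
\widetilde J_d(m)-\widetilde J_d(m_*)=\into u_*(e^z-1-z)+d\into\vfi_*|\nabla z|^2+\into\vfi_*(m_*-m).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mfg}, $-d\Delta z-2d\nabla v_*\cdot\nabla z+sz=d|\nabla z|^2+m_*-m$. We multiply by $\vfi_*$ and integrate. By the equation for $\vfi_*$, the left-hand side gives $\into u_*z$. Since $\widetilde J_d(m)-\widetilde J_d(m_*)=\into u_*(e^z-1)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gomp}]
(i) A minimizer $m_*$ satisfies
\begin{equation}\label{eq:first}
\into\vfi_*(m_*-m)\ge0\qquad\text{for all }m\in\Mcal .
\end{equation}
Conversely, if $m_*\in\Mcal$ satisfies \eqref{eq:first}, the three terms in \eqref{eq:exact} are nonnegative. The first one vanishes only if $u=u_*$, that is, only if $m=m_*$. So $m_*$ is the unique minimizer.

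(ii) The function $y$ exists, since $\ln\underline s$ and $0$ are ordered sub- and supersolutions, and it is unique by monotonicity. Let $m$ be the function \eqref{eq:formula}. Then $v=y-\tau$ and $\vfi\equiv e^{-\tau}$ solve \eqref{eq:mfg}. As the switching function is constant, \eqref{eq:first} holds with equality.

(iii) We drop the stars from the state and the switching function. By \eqref{eq:first} and the bathtub principle, there is $c\ge\min\vfi$ such that
\[
m_*=\mb\ \text{ a.e. in }\{\vfi>c\},\qquad m_*=0\ \text{ a.e. in }\{\vfi<c\}.
\]
By \eqref{eq:mfg}, the function $\psi:=\ln\vfi$ solves
\begin{equation}\label{eq:psi}
-d\Delta\psi+d(2\nabla v-\nabla\psi)\cdot\nabla\psi=R-2m_*,\qquad R:=e^{v-\psi}-1-2v+2d|\nabla v|^2 .
\end{equation}
Since $e^t\ge1+t$ and $v\le0$, we have $R\ge-\psi$. Moreover $\into\vfi=\into u<|\Omega|$, so $\min\psi<0$.

Let $x_0\in\overline\Omega$ be any minimum point of $\psi$. Then $R>0$ near $x_0$, and $\nabla\psi(x_0)=0$; on $\partial\Omega$ this uses the Neumann condition. We claim that $m_*$ cannot vanish a.e. in a ball $B\subset\Omega$ with $x_0\in\partial B$. Otherwise, after shrinking $B$, the right-hand side of \eqref{eq:psi} would be positive in $B$. The strong maximum principle and Hopf's lemma would then give $\nabla\psi(x_0)\neq0$.

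If $\vfi(x_0)<c$, such a ball would exist. Hence $c=\min\vfi<1$. On the set $\{\vfi=c\}$ the left-hand side of \eqref{eq:psi} vanishes a.e., so $m_*=R/2\ge\frac12\ln(1/c)$ there. Thus $m_*\ge\min\{\kappa,\frac12\ln(1/c)\}$ a.e. in $\Omega\setminus Z$. The claim also shows that a point of $\partial Z\cap\Omega$ at which $Z$ satisfies an interior sphere condition is not a minimum point. So $\vfi>c$, and $m_*=\mb$, in a neighborhood of it.

Finally, let $d\to0^+$, and set $m_0:=M\chi_{\Omega\setminus Z}/|\Omega\setminus Z|\in\Mcal$. Integrating \eqref{G} with $m=m_0$, we find
\[
0=\into u\ln\frac{e^{-m_0}}u\le\into(e^{-m_0}-u),
\]
so that $\min\widetilde J_d\le\into e^{-m_0}$. Let $\widetilde m$ and $\widetilde v$ be weak-$*$ limits, along a subsequence, of the minimizers and of the logarithms of their states. Since $-d\Delta v+v\ge-m_*$, we have $\widetilde v\ge-\widetilde m$. By convexity, $\into e^{-\widetilde m}\le\into e^{\widetilde v}\le\into e^{-m_0}$. Jensen's inequality in $\Omega\setminus Z$ forces $\widetilde m=m_0$.
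\end{proof}

\begin{remark}
The proof of {\rm(i)} is unchanged if the sign of $m$ in \eqref{G} is reversed. So the symmetry breaking in Corollary \ref{cor:sym} is caused by the growth law, and not by the sign of the control.
\end{remark}

\begin{remark}
The two models can be compared on the example $\Omega=(0,1)$, $s\equiv1$, $\mb=\chi_{(1/2,3/4)}$, $0<M<\frac14$, whose geometry is that of \cite[Figure 3]{BGP}. For \eqref{G} and every $d$, the minimizer is positive in $(\frac12,\frac34)$ and equals $1$ near both endpoints. For \eqref{P}, a set whose essential distances from the two endpoints are $a$ and $b$ has capacity $1/a+1/b$, and admissibility requires $a+b\le\frac14-M$. By Theorem \ref{th:main}, the logistic minimizers converge to the characteristic function of the central interval $(\frac58-\frac M2,\frac58+\frac M2)$, and
\[
\min_{\Mcal}J_d=M+\Big(\frac{16}{1-4M}+o(1)\Big)\,d\,|\ln d|^2 .
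\]
\end{remark}

\end{document}
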